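\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\softO}{\tilde O}
\newcommand{\T}{\mathsf{T}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Hcol}{\mathcal{H}_{\mathrm{col}}}
\newcommand{\Hrow}{\mathcal{H}_{\mathrm{row}}}
\newcommand{\Fail}{\textsf{Fail}}
\newcommand{\Sing}{\textsf{Singular}}
\DeclareMathOperator{\RowSpan}{RowSpan}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

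\title{Leading blocks of the Hermite normal form of a structured\\
polynomial matrix, by elimination in $\K(x)/\K[x]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthomieu, Neiger and Passe gave a Las Vegas algorithm for a leading principal
block of the Hermite normal form of a nonsingular polynomial matrix of small
displacement rank. It needs a sufficiently large field and degree bounds for the
determinant and the adjugate. Their proof treats four cases and relies on fast
algorithms for shifted Popov relation bases and for column bases. We obtain all
four cost bounds, under the same hypotheses, by a simpler argument that uses
neither tool. As in their work, part of the inverse is found by evaluation and
interpolation. We then reduce it modulo polynomials and apply Gaussian
elimination and back substitution. A single estimate for these two steps covers
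every case. Apart from textbook polynomial and matrix arithmetic, the only
imported algorithms are inversion and multiplication of structured matrices over
the base field.
\end{abstract}

\section{Introduction}

A lexicographic Gr\"obner basis in two variables can often be read from the
Hermite normal form (HNF) of a Sylvester-like matrix $M\in\K[x]^{n\times n}$
\cite{Laz85}, and a few leading rows usually suffice. The whole HNF can be
computed in $\softO(n^\omega\deg M)$ operations in the field $\K$ \cite{LNZ17},
where $2<\omega\le3$ is a feasible exponent for matrix multiplication and $\softO$
omits logarithmic factors. Berthomieu, Neiger and Passe \cite{BNP26} showed that
the leading $m\times m$ block can be found faster when $M$ has small displacement
rank. This article gives a simpler algorithm and proof for their main theorem.

Throughout, the HNF of a nonsingular $M$ is the unique lower triangular basis $H$
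of the $\K[x]$-module $\RowSpan(M)$ that has a monic diagonal and satisfies
$\deg H_{ij}<\deg H_{jj}$ for $i>j$. Indices start at $0$. Two genericity
properties lead to lower costs:
\begin{itemize}
\item $\Hrow$: the HNF of $M$ has diagonal $(h,1,\dots,1)$ for some $h\in\K[x]$;
\item $\Hcol$: for some unimodular $U$, the matrix $MU$ is upper triangular with
diagonal $(h,1,\dots,1)$ for some $h\in\K[x]$.
\end{itemize}
Displacement generators are defined in Section~\ref{sec:structured}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} takes displacement generators
$S,T\in\K[x]^{n\times\alpha}$ of degree at most $d$ for $M\in\K[x]^{n\times n}$,
an integer $1\le m\le n$, and nonnegative integers $D\ge\deg\det M$ and
$\bar D\ge\deg\adj M$. Put $\Delta=D+\bar D+1$. The algorithm makes random choices
in a finite set $\Sset\subseteq\K$, and if $\#\Sset\ge4\Delta n(n+1)$ it returns
\Fail{} with probability at most $1/2$.

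If $M$ is singular, it returns \Fail{} or \Sing{} after
$\softO(\alpha^{\omega-1}n\Delta+\alpha nd)$ operations in $\K$.

If $M$ is nonsingular, it returns \Fail{} or the leading principal $m\times m$
submatrix $B$ of the HNF of $M$. Let $k$ be the number of diagonal entries of $B$
different from $1$, or $k=1$ if there is none. The number of operations in $\K$ is
\begin{align}
&\softO\big(\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta+k^{\omega-2}mnD+\alpha nd\big)
&&\text{in all cases,}\label{eq:general}\\
&\softO\big(\alpha^{\omega-1}n\Delta+k^{\omega-2}mD+\alpha nd\big)
&&\text{if $\Hcol$ holds and $D=\deg\det M$.}\label{eq:col}
\end{align}
\end{theorem}

This contains every claim of the main theorem of \cite{BNP26}, with
Algorithm~\ref{alg:main} in place of the algorithm given there. (For $m=0$ the
block is empty.) That theorem asks for $\#\Sset\ge8\Delta\max(n(n+1),2D)$, which
implies our condition. Its four cost bounds follow because $k\le m\le n$ always
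holds and $k=1$ under $\Hrow$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
assumptions & from & cost, in $\softO$\\ \hline
none & \eqref{eq:general}, $k\le m$ &
$\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta+m^{\omega-1}nD+\alpha nd$\\
$\Hrow$ & \eqref{eq:general}, $k=1$ &
$\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta+\alpha nd$\\
$\Hcol$, $D=\deg\det M$ & \eqref{eq:col}, $k\le m$ &
$\alpha^{\omega-1}n\Delta+m^{\omega-1}D+\alpha nd$\\
$\Hcol$, $\Hrow$, $D=\deg\det M$ & \eqref{eq:col}, $k=1$ &
$\alpha^{\omega-1}n\Delta+\alpha nd$
\end{tabular}
\end{center}
The algorithm is told neither $k$ nor which assumptions hold. As by-products, the
second line no longer requires $D=\deg\det M$, and the answer \Sing{} is always
correct.

The simplification concerns the passage from $M^{-1}$ to $B$. In \cite{BNP26}, $B$
is a basis of relations modulo a denominator of degree at most $D$. It is found by
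the shifted Popov algorithm of \cite{Nei16}, preceded when necessary by the column
basis algorithm of \cite{ZL13}. Two more procedures, with their own tests and
proofs, handle $\Hrow$. We use a stronger property of $M^{-1}$: modulo
polynomials, its rows span a module whose \emph{dimension over $\K$} is at most
$D$. Splitting off a submodule splits this dimension, and degrees shrink with it.
Plain divide and conquer is therefore fast enough. It handles $m$ rows of length
$r$ in $\softO(k^{\omega-2}mrD)$ operations, and the four cases amount to
$r\in\{1,n\}$ and $k=1$ or $k\le m$.

Several ingredients come from earlier work. From \cite{BNP26} we keep the
evaluation and interpolation of parts of $M^{-1}$, based on the structured linear
algebra of \cite{BJMS17}, and the test of $\Hcol$ on the first column of $M^{-1}$.
Over the integers, the HNF is computed as a minimal denominator of a rational
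vector or matrix in \cite{PS13,BLS23}; see also \cite{LS}. Finding the diagonal
before the other entries is the strategy of \cite{GS11,BLS23}, and fast
elimination over residue rings is developed in \cite{SM98}. We accumulate rank-one
updates as in block Householder methods \cite{BVL87,EG00}, and
Lemma~\ref{lem:product} is the standard technique of partial linearization
\cite{Sto06}. What we add is the elimination procedure of
Section~\ref{sec:elimination} and its analysis in terms of $k$ and the dimension.

\paragraph{Outline.}
Section~\ref{sec:inverse} computes parts of $M^{-1}$.
Section~\ref{sec:elimination}, which does not involve displacement structure,
presents elimination and back substitution. Section~\ref{sec:hnf} combines them and
proves Theorem~\ref{thm:main}.

\section{Parts of the inverse of a structured matrix}\label{sec:inverse}

\subsection{Preliminaries: arithmetic and structured matrices}\label{sec:structured}

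Products, divisions, extended gcds, multipoint evaluation and rational
interpolation in $\K[x]$ have quasi-linear cost \cite[Chap.~5, 8--11]{GG}. The
product of an $a\times b$ matrix by a $b\times c$ matrix, both of degree less than
$t$, costs $\softO(abc\min(a,b,c)^{\omega-3}t)$: cut them into square blocks and
use \cite{CK91}.

For $\varphi\in\{0,1\}$, let $Z_\varphi$ be the $n\times n$ matrix with ones on the
subdiagonal, $\varphi$ in the top right corner, and zeros elsewhere.
\emph{Displacement generators} for $M$ are $n\times\alpha$ matrices $S,T$, with
$\alpha\ge1$, such that $Z_0M-MZ_1^\T=ST^\T$. They determine $M$. For $a\in\K$, the
pair $S(a),T(a)$ generates $M(a)$. We use the following result on constant
matrices, as does \cite{BNP26}.

\begin{fact}[{\cite[Thm.~1.1, Thm.~6.6 and its proof]{BJMS17}}]\label{fact}
Let $A\in\K^{n\times n}$ be given by generators in $\K^{n\times\alpha}$. There is an
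algorithm using $\softO(\alpha^{\omega-1}n)$ operations, with random choices in
$\Sset$, that fails with probability at most $n(n+1)/\#\Sset$. Otherwise it
correctly reports that $A$ is singular, or returns generators of length at most
$\alpha$ for $A^{-1}$, relative to the operator $X\mapsto Z_1^\T X-XZ_0$. From
these, $A^{-1}$ or its transpose can be multiplied by an $n\times m$ matrix,
$1\le m\le n$, in $\softO(\lceil m/\alpha\rceil\alpha^{\omega-1}n)$ operations.
\end{fact}

The reference assumes $\alpha\le n$. If $\alpha>n$, first replace the constant
generators $(S,T)$ by $(ST^\T,I_n)$, which costs
$O(\alpha n^{\omega-1})\subseteq O(\alpha^{\omega-1}n)$.

\subsection{Evaluation and interpolation}

The \emph{denominator} of a matrix over $\K(x)$ is the monic least common
denominator of its entries.

\begin{algorithm}[ht]
\caption{\textsf{InvertAtPoints}$(S,T,D,\bar D)$}\label{alg:points}
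\begin{algorithmic}[1]
\State take any $D+\Delta$ distinct points of $\Sset$; \textbf{if} there are not enough \textbf{then return} \Fail
\State evaluate $S,T$ at these points $a$, and apply Fact~\ref{fact} to each $M(a)$
\State \textbf{if} one of these calls fails \textbf{then return} \Fail
\State \textbf{if} fewer than $\Delta$ matrices $M(a)$ are invertible \textbf{then return} \Sing
\State \Return $\Delta$ points $a$ with $M(a)$ invertible, together with generators for the $M(a)^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:points}
Algorithm~\ref{alg:points} costs $\softO(\alpha^{\omega-1}n\Delta+\alpha nd)$, and
fails with probability at most $1/2$ if $\#\Sset\ge4\Delta n(n+1)$. When it does
not fail, it returns \Sing{} exactly when $M$ is singular. Otherwise, any $m$ rows
or $m$ columns of $M^{-1}$, written over their denominator, can be deduced from its
output in $\softO(\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta)$ operations.
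\end{proposition}

\begin{proof}
There are fewer than $2\Delta$ points. So the evaluations cost
$\softO(\alpha n(d+\Delta))$, the inversions cost
$\softO(\alpha^{\omega-1}n\Delta)$, and some inversion fails with probability at
most $2\Delta n(n+1)/\#\Sset$. The determinant of $M$ vanishes at all the points if
it is zero, and at no more than $D$ of them otherwise.

Fact~\ref{fact} gives the values of the required $mn$ entries of $M^{-1}$ at the
$\Delta$ returned points, within the stated cost. Each entry has a numerator of
degree at most $\bar D$ and a denominator dividing $\det M$, so rational
interpolation recovers it in lowest terms in $\softO(\Delta)$ operations. Every lcm
of these denominators divides $\det M$, so passing to the common denominator also
costs $\softO(\Delta)$ per entry. Finally,
$m\le\lceil m/\alpha\rceil\alpha^{\omega-1}$.
\end{proof}

\section{Gaussian elimination in \texorpdfstring{$\K(x)/\K[x]$}{K(x)/K[x]}}
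\label{sec:elimination}

\subsection{Preliminaries: orders and digits}\label{sec:orders}

Let $\Q$ be the $\K[x]$-module $\K(x)/\K[x]$. A matrix $V\in\Q^{s\times r}$ is
stored as $F/\mu$, where $\mu$ is its denominator and $\deg F<\deg\mu$. Restoring
this form after an operation takes one gcd and one division per entry. The product
of $V$ by a polynomial matrix depends only on that matrix modulo $\mu$.

Let $v_0,\dots,v_{s-1}$ be the rows of $V$, and $\gen V$ the $\K[x]$-module they
span. The $i$th \emph{order} of $V$ is the monic generator $h_i$ of the ideal
\[
\{h\in\K[x]\mid hv_i\in\gen{v_0,\dots,v_{i-1}}\}.
\]
We call it \emph{trivial} if $h_i=1$. The successive quotients of the chain
$0\subseteq\gen{v_0}\subseteq\gen{v_0,v_1}\subseteq\cdots\subseteq\gen V$ are the
modules $\K[x]/(h_i)$, generated by the classes of the $v_i$. This has two
consequences. First, $h_0\cdots h_{s-1}$ annihilates $V$, and
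\begin{equation}\label{eq:dim}
\deg\mu\le\deg h_0+\dots+\deg h_{s-1}=\dim_\K\gen V .
\end{equation}
Second, each $z\in\gen V$ equals $pV$ for a unique $p\in\K[x]^{1\times s}$ with
$\deg p_i<\deg h_i$ for all $i$. We call $p$ the \emph{digit vector} of $z$. Digits
at trivial orders are zero and are not stored.

\subsection{Eliminating rows}

An \emph{eliminator} for $V$ is a matrix $W\in\K[x]^{r\times r}$ such that
\[
\{z\in\Q^{1\times r}\mid zW=0\}=\gen V .
\]
Thus multiplying by $W$ takes the quotient by $\gen V$ without leaving
$\Q^{1\times r}$.

Consider first one nonzero row $v=f/h$, with denominator $h$. Let $g$ be the gcd of
the entries of $f$, and choose a polynomial column $u$ with $fu=g$. With $w=f/g$,
we have
\begin{equation}\label{eq:pivot}
v=(g/h)\,w,\qquad \gcd(g,h)=1,\qquad wu=1 .
\end{equation}
A balanced tree of extended gcds finds $g$ and $u$ in $\softO(r\deg h)$
operations, since each entry of $u$ is a product of at most $\lceil\log_2r\rceil$
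cofactors of degree less than $\deg h$.

\begin{lemma}\label{lem:elim}
\leavevmode
\begin{enumerate}
\item[(i)] For $v$ as in \eqref{eq:pivot}, the matrix $W=I_r+(h-1)uw$ is an
eliminator. The digit of $z\in\gen v$ is $cg^{-1}\bmod h$, where $zu=c/h$.
\item[(ii)] Let $V=\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]$, and
let $W_1$ be an eliminator for $V_1$. The orders of $V$ are those of $V_1$ followed
by those of $V_2W_1$. If $W_2$ is an eliminator for $V_2W_1$, then $W_1W_2$ is an
eliminator for $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $wW=hw$ and $Wu=hu$. The first identity gives $vW=0$. Conversely, let
$zW=0$. The second identity gives $h\,zu=0$, so $zu=c/h$ for some $c\in\K[x]$. Then
\[
z=(1-h)(zu)w=(c/h)\,w=(cg^{-1}\bmod h)\,v .
\]

(ii) For any set $R$ of rows of $V_2$, we have $zW_1\in\gen{RW_1}$ if and only if
$z\in\gen{V_1}+\gen R$. Taking for $R$ the rows above a given one proves the first
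claim. Taking all the rows proves the second.
\end{proof}

We represent an eliminator as $I_r+XY$, where $X$ has one column and $Y$ has one
row for each nontrivial order.

\begin{algorithm}[ht]
\caption{\textsf{Eliminate}$(V,\mu)$}\label{alg:elim}
\begin{algorithmic}[1]
\Require $V\in\Q^{s\times r}$, and a nonzero $\mu\in\K[x]$ with $\mu V=0$
\Ensure the orders of $V$, and $X,Y$ modulo $\mu$ such that $I_r+XY$ is an eliminator for $V$
\State \textbf{if} $V=0$ \textbf{then return} $(1,\dots,1)$, with $X$ and $Y$ empty
\State \textbf{if} $s=1$ \textbf{then return} $(h)$, $X=u$, $Y=(h-1)w$ \Comment{notation of \eqref{eq:pivot}}
\State split $V$ into its first $\lfloor s/2\rfloor$ rows $V_1$ and its other rows $V_2$
\State $(\mathbf h_1,X_1,Y_1)\gets\textsf{Eliminate}(V_1,\mu)$ \Comment{$W_1$ stands for $I_r+X_1Y_1$}
\State $(\mathbf h_2,X_2,Y_2)\gets\textsf{Eliminate}(V_2W_1,\mu)$
\State \Return $(\mathbf h_1,\mathbf h_2)$, $X=[X_1\;\;W_1X_2]$, $Y=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$
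\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:elim}
Let $V$ have at most $k$ nontrivial orders, with $k\ge1$. Algorithm~\ref{alg:elim}
is correct and costs $\softO(k^{\omega-2}sr\deg\mu)$. For $m\ge s$, the eliminator
it returns can be applied modulo $\mu$ to $m$ row vectors, or to $m$ column
vectors, in $\softO(k^{\omega-2}mr\deg\mu)$ operations.
\end{proposition}

\begin{proof}
Correctness follows from Lemma~\ref{lem:elim} and the identity
$W_1(I_r+X_2Y_2)=I_r+X_1Y_1+(W_1X_2)Y_2$, which is compatible with reduction modulo
$\mu$.

The matrix $X$ has $\kappa\le\min(k,m)$ columns. If $Z$ is $m\times r$, compute
$ZXY$ as $(ZX)Y$ when $\kappa\le r$, and as $Z(XY)$ otherwise. Either way, each
product costs $\softO(\min(\kappa,r)^{\omega-2}mr\deg\mu)$. Column vectors are
handled by transposition.

Hence a call on $s$ rows costs $\softO(k^{\omega-2}sr\deg\mu)$ apart from its
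recursive calls. By Lemma~\ref{lem:elim}(ii), the bound $k$ remains valid in those
calls. There are $O(\log 2s)$ levels of recursion, each with at most $s$ rows in
total.
\end{proof}

\subsection{Back substitution}

To find digits, we solve in the quotient by the first half of the rows, subtract,
and then solve in that first half. The subtraction needs a product with unbalanced
degrees.

\begin{lemma}\label{lem:product}
Let $1\le\kappa\le\min(m,\sigma)$. Let the $j$th column of
$P\in\K[x]^{m\times\kappa}$ have degree less than $\delta_j\ge1$, where
$\sum_j\delta_j\le\sigma$. If the denominator of $V\in\Q^{\kappa\times r}$ has
degree at most $\sigma$, then $PV$ can be computed in
$\softO(\kappa^{\omega-2}mr\sigma)$ operations.
\end{lemma}

\begin{proof}
Put $t=\lceil\sigma/\kappa\rceil\le2\sigma/\kappa$, and expand each column of $P$
in base $x^t$. This gives $PV=P'V'$, where $P'$ has degree less than $t$ and has
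$\sum_j\lceil\delta_j/t\rceil\le2\kappa$ columns. The rows of $V'$ are the
$x^{et}v_j$ with $0\le et<\delta_j$, and they cost $\softO(\kappa r\sigma)$ in all.
Expand the numerator of $V'$ as $\sum_{e<\kappa}x^{et}F_e$, with $\deg F_e<t$. The
product $P'[F_0\;\cdots\;F_{\kappa-1}]$ has dimensions at most
$m\times2\kappa\times\kappa r$ and costs $\softO(\kappa^{\omega-1}mrt)$. Summing the
$x^{et}P'F_e$ and reducing costs $\softO(mr\sigma)$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsf{Digits}$(V,Z)$}\label{alg:digits}
\begin{algorithmic}[1]
\Require $V\in\Q^{s\times r}$ and $Z\in\Q^{m\times r}$, with $s\le m$ and the rows of $Z$ in $\gen V$
\Ensure the matrix $P\in\K[x]^{m\times s}$ of the digit vectors of the rows of $Z$
\State \textbf{if} $V=0$ \textbf{then return} $0$
\State \textbf{if} $s=1$ \textbf{then return} the digits given by Lemma~\ref{lem:elim}(i)
\State split $V$ into its first $\lfloor s/2\rfloor$ rows $V_1$ and its other rows $V_2$
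\State $W\gets$ the eliminator from $\textsf{Eliminate}(V_1,\mu)$, where $\mu$ is the denominator of $V$
\State $P_2\gets\textsf{Digits}(V_2W,\,ZW)$
\State $P_1\gets\textsf{Digits}(V_1,\,Z-P_2V_2)$
\State \Return $[P_1\;\;P_2]$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:digits}
Let $V$ have at most $k$ nontrivial orders, with $k\ge1$.
Algorithm~\ref{alg:digits} is correct and costs
$\softO(k^{\omega-2}mr\dim_\K\gen V)$.
\end{proposition}

\begin{proof}
Since $V_1W=0$, the rows of $ZW$ lie in $\gen{V_2W}$. By induction
$(Z-P_2V_2)W=0$, so the rows of $Z-P_2V_2$ lie in $\gen{V_1}$. Hence
$Z=P_1V_1+P_2V_2$. By Lemma~\ref{lem:elim}(ii), the entries of $[P_1\;P_2]$ satisfy
the degree bounds that define digits.

Consider any call in the recursion, with input $(V,Z)$, and let
$\sigma=\dim_\K\gen V$. Its orders form a segment of the initial list of orders,
which one preliminary call to \textsf{Eliminate} provides. In particular, $\sigma$
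is known and at most $k$ of these orders are nontrivial. There is nothing to do if
$\sigma=0$. Otherwise $\mu$ annihilates both $V$ and $Z$, and $\deg\mu\le\sigma$ by
\eqref{eq:dim}. A call with $s=1$ therefore costs $\softO(mr\sigma)$. For $s>1$,
Proposition~\ref{prop:elim} gives $W$, $V_2W$ and $ZW$ in
$\softO(k^{\omega-2}mr\sigma)$ operations. The same bound holds for $P_2V_2$, by
Lemma~\ref{lem:product} applied to the at most $\min(k,m,\sigma)$ columns of $P_2$
at nontrivial orders.

By \eqref{eq:dim} and Lemma~\ref{lem:elim}(ii), the dimensions in the two recursive
calls add up to $\sigma$. So each of the $O(\log 2m)$ levels of the recursion stays
within the announced cost.
\end{proof}

\section{Computing the leading block of the HNF}\label{sec:hnf}

\subsection{The HNF as orders and digits}

Let $M$ be nonsingular, with HNF $H$ and leading $m\times m$ block $B$. Let
$N\in\Q^{n\times n}$ be the image of $M^{-1}$, and let $N_{*0}$ be its first
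column. We say that $C\in\Q^{n\times r}$ \emph{describes} $M$ if
\[
\{p\in\K[x]^{1\times n}\mid pC=0\}=\RowSpan(M).
\]
The matrix $N$ describes $M$, because $p\in\RowSpan(M)$ means that $pM^{-1}$ is a
polynomial vector. The next lemma is the test of \cite{BNP26} for when one column
is enough.

\begin{lemma}\label{lem:column}
If the denominator $\mu$ of $N_{*0}$ has degree $D$, then $N_{*0}$ describes $M$.
This is the case when $\Hcol$ holds and $D=\deg\det M$.
\end{lemma}

\begin{proof}
The map $p\mapsto pN_{*0}$ has image $\mu^{-1}\K[x]/\K[x]$, so its kernel has
codimension $\deg\mu=D$ over $\K$. This kernel contains $\RowSpan(M)$, whose
codimension is $\deg\det M\le D$. Hence the two are equal.

Under $\Hcol$, the first column of $MU$ is $[h\;0\;\cdots\;0]^\T$ with
$\deg h=\deg\det M$. So the first column of $M^{-1}$ is $U_{*0}/h$. The entries of
$U_{*0}$ have gcd $1$ since $U$ is unimodular, and therefore $\deg\mu=\deg h$.
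\end{proof}

\begin{lemma}\label{lem:hnf}
Let $V$ consist of the first $m$ rows of a matrix that describes $M$, and let
$h_0,\dots,h_{m-1}$ be its orders. Then $h_i=B_{ii}$ for all $i$, and
$\dim_\K\gen V\le D$. With $E=\diag(h_0,\dots,h_{m-1})$, the rows of $E-B$ are the
digit vectors of the rows of $EV$.
\end{lemma}

\begin{proof}
Fix $i<m$. The ideal defining $h_i$ consists of the entries at index $i$ of those
vectors of $\RowSpan(M)$ that vanish beyond index $i$. As $H$ is lower triangular
and nonsingular, these vectors are the combinations of rows $0,\dots,i$ of $H$.
Thus $h_i=B_{ii}$, and \eqref{eq:dim} gives
$\dim_\K\gen V=\deg\det B\le\deg\det M\le D$. Row $i$ of $H$ yields the relation
$h_iv_i=-\sum_{j<i}B_{ij}v_j$. Since $\deg B_{ij}<\deg h_j$, this is the digit
expansion of $h_iv_i$.
\end{proof}

\subsection{Main algorithm and proof of Theorem~\ref{thm:main}}

\begin{algorithm}[ht]
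\caption{\textsf{LeadingHermiteBlock}$(S,T,m,D,\bar D)$}\label{alg:main}
\begin{algorithmic}[1]
\Require as in Theorem~\ref{thm:main}
\Ensure \Fail, \Sing, or the leading principal $m\times m$ submatrix of the HNF of $M$
\State run $\textsf{InvertAtPoints}(S,T,D,\bar D)$; \textbf{if} it gives \Fail{} or \Sing{} \textbf{then return} that flag\label{ln:points}
\State compute $N_{*0}$\label{ln:col}
\State \textbf{if} its denominator has degree $D$ \textbf{then} $V\gets$ the first $m$ entries of $N_{*0}$\label{ln:short}
\State \textbf{else} $V\gets$ the first $m$ rows of $N$\label{ln:rows}
\State $E\gets$ the diagonal matrix of the orders from $\textsf{Eliminate}(V,\mu)$, with $\mu$ the denominator of $V$\label{ln:orders}
\State \Return $E-\textsf{Digits}(V,EV)$\label{ln:digits}
\end{algorithmic}
\end{algorithm}

\paragraph{Probability.}
Only Line~\ref{ln:points} makes random choices or returns a flag. So
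Proposition~\ref{prop:points} gives the probability of failure and all claims about
singular $M$. It also shows that \Sing{} is never returned for nonsingular $M$.

\paragraph{Correctness.}
In either branch, $V$ consists of the first $m$ rows of a matrix that describes
$M$; for Line~\ref{ln:short} this is Lemma~\ref{lem:column}. By
Lemma~\ref{lem:hnf}, the output is $B$.

\paragraph{Complexity bound.}
By Proposition~\ref{prop:points}, Lines~\ref{ln:points} and~\ref{ln:col} cost
$\softO(\alpha^{\omega-1}n\Delta+\alpha nd)$, and Line~\ref{ln:rows}, if it is
executed, costs $\softO(\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta)$. By
Lemma~\ref{lem:hnf} and \eqref{eq:dim}, the $m\times r$ matrix $V$ has at most $k$
nontrivial orders and satisfies $\deg\mu\le\dim_\K\gen V\le D$. So
Lines~\ref{ln:orders} and~\ref{ln:digits} cost $\softO(k^{\omega-2}mrD)$, by
Propositions~\ref{prop:elim} and~\ref{prop:digits}. Since $r\le n$, this proves
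\eqref{eq:general}. If $\Hcol$ holds and $D=\deg\det M$, then
Lemma~\ref{lem:column} shows that Line~\ref{ln:rows} is skipped and $r=1$, which
proves \eqref{eq:col}.\qed

\end{document}
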